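\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dive}{\mathop{\mathrm{div}}}
\newcommand{\Pp}{(\mathcal{P})}
\newcommand{\ppe}{(\mathcal{P}_\e)}
\newcommand{\schema}[2]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
\begin{center}{\sc #1}\end{center}#2\end{minipage}}\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Vanishing viscosity beyond the square root]{Vanishing viscosity beyond the square root for analytic convex Hamiltonians and underactuated mean-field control problems}
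\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rate of the vanishing viscosity method when the control need not act in all directions and the costs are smooth, but not convex. Consider a Hamilton--Jacobi equation on the torus that has a Lipschitz solution, with a convex real-analytic Hamiltonian and a real-analytic datum. We prove that the uniform error at a given time is either $O(\e|\log\e|^2)$, or of order $\e^\gamma$ up to a logarithmic factor, with $\gamma$ rational and strictly larger than $1/2$. Neither strict convexity nor controllability is assumed. We then consider mean-field control problems with time-invariant linear dynamics, smooth interactions, quadratic control cost and a compactly supported initial density in $L^q$. We find the sharp worst-case rate of the costs in terms of $q$ and of the Kalman index $k$. For $k\geq1$, it is linear in $\e$ exactly when $q\geq 2k+1$.
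\end{abstract}

\maketitle

\section{Introduction}

Adding a small diffusion is one of the oldest ways to regularize a deterministic optimal control problem, see \cite{Fl,FS}. To use it, one needs to know how much it changes the optimal cost. This article deals with the case in which the diffusion also acts in directions where the control does not.

Our starting point is the work \cite{CR1} of Ciampa and Rossi on {\bf mean-field control}, where a population $\mu_t$ evolves according to
\begin{equation}\label{e:fp}
\partial_t\mu_t+\dive(b(x,\mu_t,u)\mu_t)=\e\Delta\mu_t .
\end{equation}
For $b=Ax+\bar A\bar\mu_t+Bu$ and convex quadratic costs, they prove that optimal controls, trajectories and costs converge as $\e\to0$. The matrix $B$ is arbitrary in their result, since the optimal feedback does not depend on $\e$. Their later article \cite{CR2} treats nonlinear problems in which the control acts in all directions and has a sufficiently convex cost. Here we keep an arbitrary $B$ and give up convexity with respect to the state. As we will see, the rate then depends on the geometry of the control system.

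When the agents do not interact, the optimal cost is an average of the solution of a {\bf Hamilton--Jacobi equation}
\begin{equation}\label{e:hj}
-\partial_t\phi^\e+H(t,x,\nabla\phi^\e)=\e\Delta\phi^\e,\qquad \phi^\e(T,\cdot)=g,
\end{equation}
with $H$ convex in the last variable. The classical uniform rate for \eqref{e:hj} is $\sqrt\e$, see \cite{CL,Ev}. It was improved to $\e|\log\e|$ for uniformly convex Hamiltonians by Chaintron and Daudin \cite{CD} and by Cirant and Goffi \cite{CG}; the latter also treat some strictly convex ones. Rates for mean-field games with uniformly convex Hamiltonians are given in \cite{CiG}. However, strict convexity fails as soon as the control misses one direction. This happens for control of the acceleration and for sub-Riemannian problems. To our knowledge, the best general bounds in this case are $\sqrt\e$ in $L^\infty$ and $\e^{\frac12+\frac1{2r}}$ in $L^r$, see \cite{CGM}, even for smooth data. For a nonlocal diffusion, \cite{FPS} leaves open whether the corresponding exponents are attained by a fixed smooth datum. We are thus led to three questions:
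\begin{itemize}
\item Is $\sqrt\e$ the true rate for degenerate problems with smooth data?
\item If not, which property of the dynamics determines the exponent?
\item Which initial populations give a rate that is linear in $\e$?
\end{itemize}

Theorem \ref{t:hj} answers the first two for Lipschitz periodic solutions of \eqref{e:hj}. If $H$ is convex and real-analytic and $g\in C^{1,1}$, the exponent is {\em always} larger than $1/2$. If $g$ is analytic too, the exact exponent (capped at $1$) exists and is rational. For {\em every} convex $H=H(p)$ of class $C^3$ and $g\in C^{1,1}$, the error is $O(\e|\log\e|)$. Theorems \ref{t:mf} and \ref{t:sharp} answer the third question for time-invariant linear dynamics with smooth interactions and quadratic control cost.

The mechanism is the following. Suppose that two different, almost optimal trajectories coincide up to time $t$. An agent can then watch the noise until $t$ before choosing between them, and gains an amount of order $\sqrt{\e t}$. We prove that, up to logarithms and terms of order $\e$, no strategy does better. The rate is therefore determined by how late almost optimal trajectories can branch.

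Several tools in the proofs are classical. Pathwise costates appear in \cite{DB}, and maximum principles for almost optimal controls go back to \cite{Ek}. The power $t^{-k-1/2}$ below is the cost of fast controls found in \cite{Se}. The Noetherian argument for analytic systems is in the spirit of \cite{FY}. The reduction of a mean-field minimizer to a problem for one agent comes from potential mean-field games \cite{LL}.\\

The article is organized as follows. Section \ref{s-problem} contains the assumptions and the main results. In Section \ref{s-det} we study almost optimal controls of a deterministic problem, and in Section \ref{s-visc} we estimate what an agent can gain from the noise. The theorems are proved in Section \ref{s-proof}. Section \ref{s-conc} lists some open questions.

\subsection{Notation}
The transpose of $M$ is $M'$. We write $\mathcal P_r(\R^d)$ for the probability measures with finite $r$-th moment, $W_1$ for the $1$-Wasserstein distance and $\bar\mu$ for the barycenter of $\mu$. The $L^q$ norm of the density of $\mu$ is $\|\mu\|_q$, with the convention $\|\mu\|_1=1$ for every probability measure, even a singular one. The conjugate exponent of $q$ is $q^*$. We set $Q_R=[-R,R]^d$, and regard functions on $\T^d=(\R/2\pi\mathbb Z)^d$ as periodic functions on $\R^d$.

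A function is {\em $L$-regular} if both the function and its gradient are $L$-Lipschitz. We always take $\e\le1/2$, and $c,C$ are positive constants that do not depend on $\e$. For $k\geq0$ and $q\in[1,\infty]$ we define
$$
\theta_k=\frac{2k+1}{4k+1},\qquad
\omega_{k,q}(\e)=\begin{cases}
\e|\log\e|&\text{if }(k,q)=(0,1),\\
\e^{\min\{1,\;\theta_k(2-1/q)\}}&\text{otherwise.}
\end{cases}
$$
Observe that $\theta_k>1/2$, and that $\theta_k(2-1/q)\geq1$ if and only if $q\geq2k+1$.

\section{Problem statement}\label{s-problem}

\subsection{One agent with nonlinear dynamics}
We study \eqref{e:hj} under the following assumptions.

\schema{(H)}{
\begin{itemize}
\item {\bf Hamiltonian:} $H\in C^3([0,T]\times\T^d\times\R^d)$, and $p\mapsto H(t,x,p)$ is convex.
\item {\bf Final cost:} $g\in C^{1,1}(\T^d)$.
\item {\bf Inviscid solution:} for $\e=0$, equation \eqref{e:hj} has a periodic viscosity solution $\phi^0$ that is $L_0$-Lipschitz in $x$.
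\end{itemize}}

The last condition holds, for instance, if $|\nabla_xH|\le C(1+|p|)$. It also holds for sub-Riemannian Hamiltonians $\frac12|\Sigma(x)'p|^2$, since optimal controls have bounded energy.

A {\em characteristic} is a solution $(y,p)$, with values in $\R^d\times\R^d$, of
\begin{equation}\label{e:char}
\dot y=-\nabla_pH(t,y,p),\qquad \dot p=\nabla_xH(t,y,p).
\end{equation}
It is {\em admissible} if it is defined on $[0,T]$ and $|p_t|\le L_0+1$ there. For an integer $k\geq0$, the next condition says that characteristics with the same starting point and different endpoints must separate from the start.

\schema{Condition (S$_k$)}{
There are $N>0$ and $t_0\in(0,T]$ such that any two admissible characteristics with $y^1_0=y^2_0$ satisfy
$$|y^1_T-y^2_T|\le N\,t^{-k-\frac12}\,\|\dot y^1-\dot y^2\|_{L^2(t/2,t)}\qquad\text{for all }t\in(0,t_0].$$}

\begin{Theorem}\label{t:hj}
Assume {\rm(H)}. For small $\e>0$, equation \eqref{e:hj} has a unique periodic solution $\phi^\e$ that is Lipschitz in $x$, and the following statements hold.
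\begin{itemize}
\item[$(i)$] Under {\rm(S$_k$)}, for every $q\in[1,\infty]$ we have
$$\|\phi^\e(0,\cdot)-\phi^0(0,\cdot)\|_{L^{q^*}(\T^d)}\le C\,\omega_{k,q}(\e).$$
In particular, the uniform error is $O(\e^{\theta_k})$ if $k\geq1$, and $O(\e|\log\e|)$ if $k=0$.
\item[$(ii)$] If $H$ depends on $p$ only, then {\rm(S$_0$)} holds. If $H$ is real-analytic on a neighborhood of $[0,T]\times\T^d\times\R^d$, then {\rm(S$_k$)} holds for some $k=k(H,T,L_0)$.
\item[$(iii)$] If both $H$ and $g$ are real-analytic, there is a rational number $\gamma\in(\frac12,1]$ such that
$$c\,\e^\gamma\le \e+\|\phi^\e(0,\cdot)-\phi^0(0,\cdot)\|_{L^\infty(\T^d)}\le C\,\e^\gamma|\log\e|^2 .$$
\end{itemize}
\end{Theorem}

The exponent $\gamma$ can be arbitrarily close to $1/2$, and the error can be of order $\sqrt\e$ if $H$ is only $C^\infty$; see Remark \ref{r:examples}. Some smoothness of $g$ is needed as well, as one sees by taking $H=0$ and a datum with a corner.

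\subsection{The mean-field problem}
Let $A,\bar A\in\R^{d\times d}$ and $B\in\R^{d\times m}$. We consider the vector field and the cost
\begin{align}
b(x,\mu,u)&=Ax+\bar A\bar\mu+B\Big(\int_{\R^d}K(x,y)\de\mu(y)+u\Big),\label{def:b}\\
J(\mu,u)&=\int_0^T\Big(\frac12\int_{\R^d}|u(t,x)|^2\de\mu_t+F(\mu_t)\Big)\de t+G(\mu_T).\label{def:J}
\end{align}

\schema{(M)}{
\begin{itemize}
\item {\bf Interaction:} $K:\R^{2d}\to\R^m$ is $L$-regular.
\item {\bf Running cost:} there is a continuous function $(x,\mu)\mapsto F_\mu(x)$, which is $L$-regular in $x$, such that for all $\mu,\nu\in\mathcal P_1(\R^d)$
$$\Big|F(\nu)-F(\mu)-\int_{\R^d} F_\mu\de(\nu-\mu)\Big|\le L\,W_1(\mu,\nu)^2 .$$
\item {\bf Final cost:} $G$ satisfies the same condition, with a function $G_\mu$.
\end{itemize}}

For example, (M) allows any cost $\iint\Phi(x,y)\de\mu(x)\de\mu(y)$ with $\Phi$ regular. No convexity or monotonicity is required.

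\schema{Problems $\Pp$ and $\ppe$}{
Find $V_\e(\mu_0):=\inf J(\mu,u)$ over all Borel controls $u$ and all weak solutions $\mu\in C([0,T];\mathcal P_2(\R^d))$ of \eqref{e:fp} starting from $\mu_0$, with $u\in L^2(\mathrm d\mu_t\de t)$.

This is the viscous problem $\ppe$ for $\e>0$, and the deterministic problem $\Pp$ for $\e=0$.}

Unlike \cite{CR1}, we do not restrict to Lipschitz controls, because optimal feedbacks of non-convex problems can be discontinuous. The {\bf Kalman index} of $(A,B)$ is
$$k:=\min\big\{j\geq0:\ \mathrm{Im}\,A^{j+1}B\subset\mathrm{Im}\,[B,AB,\dots,A^jB]\big\}\le d-1 .$$
It is defined whether or not the pair is controllable.

\begin{Theorem}\label{t:mf}
Assume {\rm(M)} and let $k$ be the Kalman index of $(A,B)$. For all $R>0$ and $q\in[1,\infty]$ there is $C$ such that every probability measure $\mu_0$ supported in $Q_R$ satisfies
$$-C\e\le V_0(\mu_0)-V_\e(\mu_0)\le C\,\|\mu_0\|_q\,\omega_{k,q}(\e).$$
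\end{Theorem}

These rates are optimal for each pair $(A,B)$ with $B\neq0$.

\begin{Theorem}\label{t:sharp}
Let $B\neq0$, let $k$ be the Kalman index of $(A,B)$, and let $q\in[1,\infty]$. Take $\bar A=0$, $K=0$ and $F=0$. There is a regular, real-analytic function $g$ such that, for $G(\mu)=\int g\de\mu$ and small $\e$,
$$\sup_{\mathrm{supp}\,\mu_0\subset Q_1}\frac{V_0(\mu_0)-V_\e(\mu_0)}{\|\mu_0\|_q}\geq c\,\omega_{k,q}(\e).$$
If $q<2k+1$, there is also a compactly supported $\mu_0\in L^q(\R^d)$, independent of $\e$, with $V_0(\mu_0)-V_\e(\mu_0)\geq c\,\omega_{k,q}(\e)|\log\e|^{-2}$.
\end{Theorem}

\begin{remark}
Control of the acceleration has $k=1$. This includes the Cucker--Smale model with a smooth weight and an alignment force truncated at large relative velocities. The rate is then $\e^{3/5}$ for general $\mu_0$, and $\e$ for $\mu_0\in L^3$.
\end{remark}

\section{Almost optimal controls}\label{s-det}

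In this section and the next one we study a single agent, in a setting that will cover both problems. Let $U$ be a compact subset of a Euclidean space. A {\em control} is a measurable map $a:[0,T]\to U$. Given $x\in\R^d$ and a continuous path $w$ with $w_0=0$, set
$$y_t=x+\int_0^tb(s,y_s,a_s)\de s+w_t,\qquad \Psi(x,a,w)=\int_0^Tf(t,y_t,a_t)\de t+g(y_T).$$
The deterministic value and the {\em loss} of a control are
$$\psi(x)=\inf_a\Psi(x,a,0),\qquad \ell(x,a)=\Psi(x,a,0)-\psi(x).$$
We also define
$$h(t,x,p,u)=p\cdot b(t,x,u)+f(t,x,u),\qquad H=\max_{u\in U}(-h),\qquad \cE=H+h\geq0 .$$

\schema{(A)}{
\begin{itemize}
\item $b$ and $f$ are locally bounded, measurable in $t$ and continuous in $(x,u)$, and their oscillation in $u$ is at most $L$. The functions $b(t,\cdot,u)$, $f(t,\cdot,u)$ and $g$ are $L$-regular.
\item For each initial time, the deterministic value is $L_0$-Lipschitz in $x$.
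\item On $\{|p|\le L_0+2\}$, the function $H$ has an $L$-Lipschitz gradient in $(x,p)$.
\end{itemize}}

We assume (A) throughout Sections \ref{s-det} and \ref{s-visc}. Constants depend on the data only through $d,T,L,L_0$, and through $k,N,t_0$ when (S$_k$) is used.

\subsection{Expansion of the cost}
Let $y$ be the trajectory of $(x,a,0)$. Its {\em costate} solves
$$\dot p=-\nabla_xh(t,y,p,a),\qquad p_T=\nabla g(y_T).$$
We write $P(x,a):=p_0$. By Gronwall's lemma, $p$ and $\ell$ are bounded by a constant.

\begin{lemma}\label{l:exp}
If $\tilde y$ is the trajectory of $(x+z,\tilde a,w)$, then
\begin{multline}\label{e:exp}
\Psi(x+z,\tilde a,w)-\Psi(x,a,0)=P(x,a)\cdot z+\int_0^Tp\cdot\mathrm dw\\
+\int_0^T\big[h(t,\tilde y,p,\tilde a)-h(t,\tilde y,p,a)\big]\de t+O(\|\tilde y-y\|_\infty^2),
\end{multline}
where $\int p\cdot\mathrm dw$ is defined by integration by parts. In particular,
\begin{equation}\label{e:super}
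\psi(x+z)\le\psi(x)+\ell(x,a)+P(x,a)\cdot z+C|z|^2,
\end{equation}
and $\psi$ is semiconcave.
\end{lemma}

\begin{proof}
Set $\eta=\tilde y-y$. We have $g(\tilde y_T)-g(y_T)=p_T\cdot\eta_T+O(|\eta_T|^2)$. Compute $p_T\cdot\eta_T$ by the product rule and add the running costs. Up to $O(|\eta_T|^2)$, the left-hand side of \eqref{e:exp} becomes
$$p_0\cdot z+\int_0^Tp\cdot\mathrm dw+\int_0^T\big[h(t,\tilde y,p,\tilde a)-h(t,y,p,a)-\nabla_xh(t,y,p,a)\cdot\eta\big]\de t .$$
A Taylor expansion of $h(t,\cdot,p,a)$ gives \eqref{e:exp}. For $\tilde a=a$ we have $\|\eta\|_\infty\le C(|z|+\|w\|_\infty)$, and \eqref{e:super} follows. Adding \eqref{e:super} for $z$ and $-z$ and letting $\ell(x,a)\to0$, we get semiconcavity.
\end{proof}

\subsection{Comparison with characteristics}
A trajectory with small loss is close to a characteristic, even though $H$ may be degenerate.

\begin{lemma}\label{l:char}
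There is $\ell_0>0$ such that, whenever $\ell:=\ell(x,a)\le\ell_0$, the following statements hold.
\begin{itemize}
\item[$(a)$] We have $|p_t|\le L_0+\frac12$ and $\int_0^T\cE(t,y,p,a)\de t\le C\ell$.
\item[$(b)$] The characteristic $(y^*,p^*)$ starting from $(x,P(x,a))$ is admissible, and
$$\|y-y^*\|_\infty+\|p-p^*\|_\infty+\|\dot y-\dot y^*\|_{L^2(0,T)}\le C\sqrt\ell .$$
\item[$(c)$] If $\eta\geq\ell$ and a control $\tilde a$ satisfies $\int_0^T\cE(t,y,p,\tilde a)\de t\le\eta$, then $\ell(x,\tilde a)\le C\eta$ and $|P(x,\tilde a)-P(x,a)|\le C\sqrt\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
The restriction of $a$ to $[t,T]$ has loss at most $\ell$ for the problem starting from $(t,y_t)$. Inequality \eqref{e:super} for that problem gives $-L_0|z|\le\ell+p_t\cdot z+C|z|^2$ for all $z$. Hence $|p_t|\le L_0+C\sqrt\ell\le L_0+\frac12$.

On $\{|p|\le L_0+2\}$, the function $\cE$ is bounded and nonnegative, and has a Lipschitz gradient in $(x,p)$. Take a point with $|p|\le L_0+1$ and move by $s\le1$ against the gradient. We find $0\le\cE-s|\nabla\cE|+Cs^2$. The choice $s=c\sqrt{\cE}$ gives Glaeser's inequality
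\begin{equation}\label{e:gl}
|\nabla_{(x,p)}\cE|\le C\sqrt{\cE}\qquad\text{for }|p|\le L_0+1 .
\end{equation}
In particular, $\sqrt{\cE}$ is Lipschitz in $x$.

Let $\tilde a$ be a control that equals $a$ outside an interval $I$, with trajectory $\tilde y$ and costate $\tilde p$. Set $\beta=\cE(t,y,p,a)$ and $\tilde\beta=\cE(t,y,p,\tilde a)$. Differences of $h$ and of $\cE$ between two control values coincide. Thus, by \eqref{e:gl},
$$|\nabla_{(x,p)}h(t,y,p,\tilde a)-\nabla_{(x,p)}h(t,y,p,a)|\le C(\beta+\tilde\beta)^{1/2}.$$
Gronwall's lemma, first for the state and then for the costate, gives
\begin{equation}\label{e:stab}
\|\tilde y-y\|_\infty^2+\|\tilde p-p\|_\infty^2\le C|I|\int_I(\beta+\tilde\beta)\de t .
\end{equation}
Since $\sqrt{\cE}$ is Lipschitz in $x$, the integrand in \eqref{e:exp} is at most $2\tilde\beta-\frac12\beta+C|\tilde y-y|^2$ on $I$. It vanishes elsewhere. Therefore
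\begin{equation}\label{e:spike}
0\le\ell(x,\tilde a)\le\ell+\int_I\Big(2\tilde\beta-\frac12\beta\Big)\de t+C|I|\int_I(\beta+\tilde\beta)\de t .
\end{equation}
By measurable selection, we can choose $\tilde a$ so that $\tilde\beta=0$ on $I$. If $C|I|\le\frac14$, we get $\int_I\beta\le4\ell$. Covering $[0,T]$ by such intervals proves $(a)$. Statement $(c)$ then follows from \eqref{e:stab} and \eqref{e:spike} with $I=[0,T]$.

Finally, $\dot y=-\nabla_pH+\nabla_p\cE$ and $\dot p=\nabla_xH-\nabla_x\cE$. By $(a)$ and \eqref{e:gl}, this is \eqref{e:char} with a forcing term of $L^2$ norm at most $C\sqrt\ell$. Gronwall's lemma gives the estimate in $(b)$ as long as $|p^*|\le L_0+1$, hence on all of $[0,T]$ if $\ell_0$ is small.
\end{proof}

Assume now (S$_k$) and set $t_j=2^{-j}t_0$. Define
$$\rho_t(x,a)=\|\dot y-\dot y^*\|^2_{L^2(t/2,t)}\ \text{ if }\ell(x,a)\le\ell_0,\qquad \rho_t(x,a)=0\ \text{ otherwise}.$$
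By Lemma \ref{l:char}$(b)$, we have $\rho_t\le C\ell$ and $\sum_{j\geq0}\rho_{t_j}\le C\ell$.

\begin{lemma}\label{l:pair}
Assume {\rm(S$_k$)}. If $0<t\le t_0$ and $a^1=a^2$ on $[0,t]$, then
$$|P(x,a^1)-P(x,a^2)|^2\le C\sum_{i=1,2}\big(\ell(x,a^i)+t^{-2k-1}\rho_t(x,a^i)\big).$$
\end{lemma}

\begin{proof}
Since $P$ is bounded, we may assume that both losses are at most $\ell_0$. Let $(y^{i*},p^{i*})$ be the characteristics of Lemma \ref{l:char}. The two controlled trajectories coincide on $[0,t]$, so (S$_k$) gives
$$|y^{1*}_T-y^{2*}_T|^2\le 2N^2t^{-2k-1}\big(\rho_t(x,a^1)+\rho_t(x,a^2)\big).$$
Moreover, $|p^{i*}_T-\nabla g(y^{i*}_T)|^2\le C\ell(x,a^i)$ by Lemma \ref{l:char}$(b)$. The squared distance between the two characteristics at time $T$ thus satisfies the claimed bound. Gronwall's lemma for \eqref{e:char} carries it back to time $0$.
\end{proof}

\section{The viscous problem}\label{s-visc}

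A {\em strategy} consists of a filtered probability space with an $(\F_t)$-Brownian motion $W$, a bounded $\F_0$-measurable initial point $X_0$ and a progressively measurable process $\alpha$ with values in $U$. We set $w=\sqrt{2\e}\,W$. The viscous value $\psi^\e(x)$ is the infimum of $\E\Psi(x,\alpha,w)$ over strategies with $X_0=x$.

\subsection{The gain from the noise}
We use each realization of $\alpha$ as a control for the system {\em without} noise. Let $y$ and $p$ be the resulting trajectory and costate, and put $P=P(X_0,\alpha)$. The process $y$ is adapted, whereas $p$ is not. Define
$$\dot\Theta_t=-\Theta_t\,D_xb(t,y_t,\alpha_t),\quad\Theta_0=I,\qquad M_t=\int_0^t\Theta_s\de w_s .$$
The matrices $\Theta_t$ and $\Theta_t^{-1}$ are adapted and bounded, so $M$ is a martingale. The {\em gain} and the {\em mean loss} of the strategy are
$$\Gamma=-\E[P\cdot M_T],\qquad\bar\ell=\E\,\ell(X_0,\alpha).$$

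\begin{lemma}\label{l:gain}
Every strategy satisfies
\begin{equation}\label{e:gain}
\E\Psi(X_0,\alpha,w)=\E\psi(X_0)+\bar\ell-\Gamma+O(\e).
\end{equation}
If $\alpha$ is $\F_0$-measurable, then $\Gamma=0$; in particular, $\psi^\e\le\psi+C\e$. Moreover, if two controls $a^1,a^2$ coincide on $[0,t]$, then
\begin{equation}\label{e:wait}
\psi(x)-\psi^\e(x)\geq c\sqrt{\e t}\,|P(x,a^1)-P(x,a^2)|-\ell(x,a^1)-\ell(x,a^2)-C\e .
\end{equation}
\end{lemma}

\begin{proof}
The process $p_t-\Theta_t'P$ solves the costate equation with zero {\em initial} value. It is therefore adapted, bounded and Lipschitz in time. Its pathwise integral against $w$ is an It\^o integral and has mean zero. Hence $\E\int_0^Tp\cdot\mathrm dw=\E[P\cdot M_T]$, and \eqref{e:gain} follows from \eqref{e:exp} with $\tilde a=a=\alpha$. If $\alpha$ is $\F_0$-measurable, so is $P$, and then $\Gamma=0$.

To prove \eqref{e:wait}, use the common control up to time $t$. Then $M_t$ is a centered Gaussian vector with covariance at least $c\e tI$. Continue with the control $a^i$ that minimizes $P(x,a^i)\cdot M_t$. For this strategy $P$ is $\F_t$-measurable, so
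$$\Gamma=-\E\min_iP(x,a^i)\cdot M_t=\tfrac12\,\E\big|(P(x,a^1)-P(x,a^2))\cdot M_t\big|.$$
We conclude by \eqref{e:gain}.
\end{proof}

\subsection{Upper bound for the gain}
Fix $C_0$ such that $\varphi(x)=C_0|x|^2-\psi(x)$ is convex. With $\mathbf e_1,\dots,\mathbf e_d$ the canonical basis, set
$$S_r(x)=\max_{i}\big[\varphi(x+r\mathbf e_i)+\varphi(x-r\mathbf e_i)-2\varphi(x)\big].$$
Since $\psi$ is Lipschitz, $0\le S_r\le Cr$ for $r\le1$. If $Z$ is a centered random vector with $\sum_i|Z_i|\le r$, then
\begin{equation}\label{e:S}
\psi(x)-\E\psi(x+Z)\le\E\varphi(x+Z)-\varphi(x)\le S_r(x).
\end{equation}
Indeed, for $\xi\in\partial\varphi(x)$ the function $z\mapsto\varphi(x+z)-\varphi(x)-\xi\cdot z$ is convex and nonnegative. It is at most $S_r(x)$ at the points $\pm r\mathbf e_i$, hence on their convex hull.

For integers $n\geq0$, put $r_n=2^{-n}\sqrt\e$. Let $\Lambda_k(n)=2^{4kn}$ for $k>0$, and $\Lambda_0(n)=1+n$. We define
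$$D(x)=\min_{n\geq0}\big\{S_{r_n}(x)+\e\Lambda_k(n)\big\}\geq\e .$$

\begin{proposition}\label{p:key}
Assume {\rm(S$_k$)}. If a strategy satisfies
\begin{equation}\label{e:good}
\E\Psi(X_0,\alpha,w)\le\E\psi(X_0)+C_1\e,
\end{equation}
then $\Gamma\le C\,\E D(X_0)$, where $C$ also depends on $C_1$.
\end{proposition}

\begin{proof}
By \eqref{e:gain} and \eqref{e:good}, we have $\bar\ell\le\Gamma+C\e$. It is thus enough to prove
\begin{equation}\label{e:goal}
\Gamma\le\tfrac12\bar\ell+C\,\E D(X_0).
\end{equation}

{\em Step 1: the costate is decided early.} Set $v_j=\E|P-\E[P\mid\F_{t_j}]|^2$. Take two independent samples $\alpha^1,\alpha^2$ from the conditional law of $\alpha$ given $\F_{t_j}$. They coincide on $[0,t_j]$, each pair $(X_0,\alpha^i)$ has the law of $(X_0,\alpha)$, and
\begin{equation}\label{e:copies}
v_j=\tfrac12\,\E|P(X_0,\alpha^1)-P(X_0,\alpha^2)|^2 .
\end{equation}
Lemma \ref{l:pair} gives $t_j^{2k+1}v_j\le Ct_j^{2k+1}\bar\ell+C\,\E\rho_{t_j}(X_0,\alpha)$. Summing over $j$, we get
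\begin{equation}\label{e:var}
\sum_{j\geq0}t_j^{2k+1}v_j\le C\bar\ell .
\end{equation}

{\em Step 2: the early noise.} Let $n=n(X_0)$ be the first index that attains the minimum in $D(X_0)$, and define the stopping time
$$\sigma=\inf\{t:\ |M_t|\geq r_n/(4\sqrt d)\}\wedge T .$$
The vector $Z=4M_\sigma$ is centered given $\F_0$, and $\sum_i|Z_i|\le r_n\le\sqrt\e$. Apply \eqref{e:super} with $z=Z$, and then \eqref{e:S} conditionally on $\F_0$. We obtain
\begin{equation}\label{e:early}
-\E[P\cdot M_\sigma]\le\tfrac14\bar\ell+\tfrac14\E S_{r_n}(X_0)+C\e .
\end{equation}

{\em Step 3: the late noise.} Put $t_{-1}=T$ and $M^j=\int_{t_j}^{t_{j-1}}\mathbf 1_{\{s>\sigma\}}\de M_s$ for $j\geq0$. Then $M_T-M_\sigma=\sum_jM^j$ and $\E[M^j\mid\F_{t_j}]=0$. The Burkholder--Davis--Gundy inequality gives $\bP(\sigma<t\mid\F_0)\le C(4^nt)^{2k+1}$ for $t\le T$. Hence
$$\E|M^j|^2\le C\e\,t_j\,\E\min\{1,(4^nt_j)^{2k+1}\},\qquad\sum_{j\geq0}t_j^{-2k-1}\E|M^j|^2\le C\e\,\E\Lambda_k(n).$$
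By the Cauchy--Schwarz inequality and \eqref{e:var},
$$|\E[P\cdot(M_T-M_\sigma)]|\le\sum_{j\geq0}\big(v_j\,\E|M^j|^2\big)^{1/2}\le C\big(\bar\ell\,\e\,\E\Lambda_k(n)\big)^{1/2}\le\tfrac14\bar\ell+C\e\,\E\Lambda_k(n).$$
Adding \eqref{e:early} proves \eqref{e:goal}.
\end{proof}

We now estimate $D$. For $k\geq1$, no logarithm is lost at the critical exponent $q=2k+1$.

\begin{lemma}\label{l:D}
For every $q\in[1,\infty]$ we have $\|D\|_{L^{q^*}(Q_R)}\le C_{q,R}\,\omega_{k,q}(\e)$. For $q=1$ the bound holds at every point.
\end{lemma}

\begin{proof}
For $q=1$, choose $n$ such that $r_n$ is comparable to $\e^{\theta_k}$, and use $S_r\le Cr$.

Let now $k>0$ be any real number, and set $s=(2k+1)/(2k)$. We claim that $\|D\|_{L^s(Q_R)}\le C\e$. The sets $E_n=\{x\in Q_R: S_{r_n}(x)>\e2^{4kn}\}$ are empty for large $n$. Using in the definition of $D(x)$ the first $n$ with $x\notin E_n$, we get
$$(D/\e)^s\le C\Big(1+\sum_{n\geq0}2^{(4k+2)n}\mathbf 1_{E_n}\Big)\qquad\text{on }Q_R .$$
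We must bound the integral of the sum. We treat each direction $\mathbf e_i$ in the definition of $S_r$ separately. By Fubini's theorem, it suffices to work on a line parallel to $\mathbf e_i$.

Let $\nu$ be the second derivative of $\varphi$ along this line, restricted to $[-R-1,R+1]$. It is a positive measure of mass at most $C_R$. To each interval $I=r_n[j,j+1)$, with $n\geq0$ and $j\in\mathbb Z$, assign the weight $\lambda(I)=\frac13\sqrt\e\,2^{(4k+1)n}$. Call $I$ {\em heavy} if $\nu(I)>\lambda(I)$. The second difference of $\varphi$ at a point $\tau\in[-R,R]$ with step $r_n$ is at most $r_n\,\nu((\tau-r_n,\tau+r_n))$. If it exceeds $\e2^{4kn}$, then $\tau$ lies in a heavy interval of length $r_n$ or in one of its two neighbors. The integral on the line is therefore at most
$$\sum_{n\geq0}2^{(4k+2)n}\,3r_n\,\#\{I\text{ heavy}:|I|=r_n\}=9\sum_{I\text{ heavy}}\lambda(I).$$
There are finitely many heavy intervals, so each contains a minimal one, and the minimal ones are disjoint. The weights of all the intervals containing a given $I$ form a geometric sum bounded by $2\lambda(I)$. Thus
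$$\sum_{I\text{ heavy}}\lambda(I)\le2\sum_{I\text{ minimal heavy}}\nu(I)\le2C_R,$$
which proves the claim.

If $q\geq2k+1$, then $q^*\le s$ and we are done. If $q<2k+1$, we interpolate between $L^s$ and $L^\infty$. Since $s(1-\theta_k)=\theta_k$, the resulting exponent is $\theta_k+s(1-\theta_k)/q^*=\theta_k(2-1/q)$. Finally, if $k=0$ and $q>1$, we use $\Lambda_0\le C\Lambda_{\tilde k}$ for a real $\tilde k>0$ with $2\tilde k+1\le q$.
\end{proof}

\section{Proof of the main results}\label{s-proof}

\subsection{Preliminary lemma}
We will check (S$_k$) by means of the following fact.

\begin{lemma}\label{l:ode}
Let $\zeta,\eta:[0,T]\to\R^d$, with $\zeta$ bounded and measurable and $\eta$ of class $C^{k+1}$. Assume that
$$|\eta^{(k+1)}(t)|\le C_2\sum_{j\le k}|\eta^{(j)}(t)|,\qquad|\zeta(t)-\eta(t)|\le C_2\int_0^t|\zeta|\de s\qquad\text{on }[0,T].$$
Then $\|\zeta\|_{L^\infty(0,T)}\le Ct^{-k-1/2}\|\zeta\|_{L^2(t/2,t)}$ for $0<t\le t_0$, where $C$ and $t_0$ depend only on $C_2,k,d,T$.
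\end{lemma}

\begin{proof}
Set $N_t=\sum_{j\le k}t^j|\eta^{(j)}(0)|$ and take $t\le\min\{1,T\}$, so that $N_1\le t^{-k}N_t$. By Gronwall's lemma, the functions $\eta,\dots,\eta^{(k+1)}$ and $\zeta$ are bounded by $CN_1$ on $[0,T]$. Let $\Pi$ be the Taylor polynomial of $\eta$ at $0$ of degree $k$. On $[0,t]$ we have $|\eta-\Pi|\le Ct^{k+1}N_1\le CtN_t$, and thus $|\eta|\le CN_t$. By Gronwall's lemma again, $|\zeta|\le CN_t$ on $[0,t]$, so $|\zeta-\Pi|\le CtN_t$ there. By scaling and equivalence of norms on polynomials, $\|\Pi\|_{L^2(t/2,t)}\geq c\sqrt t\,N_t$. For small $t$ we conclude that $\|\zeta\|_{L^2(t/2,t)}\geq c\sqrt t\,N_t\geq c\,t^{k+1/2}N_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:hj}}
We represent $H$ by its tangent planes. Let $U=\{|u|\le L_0+2\}\subset\R^d$ and
$$b(t,x,u)=-\nabla_pH(t,x,u),\qquad f(t,x,u)=u\cdot\nabla_pH(t,x,u)-H(t,x,u).$$
By convexity, $H_U:=\max_{u\in U}(-h)$ equals $H$ for $|p|\le L_0+2$. On this set,
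\begin{equation}\label{e:breg}
\cE(t,x,p,u)=H(t,x,p)-H(t,x,u)-\nabla_pH(t,x,u)\cdot(p-u)\le C|p-u|^2 .
\end{equation}
For $\e\geq0$, the value function of this control problem is the unique periodic viscosity solution of \eqref{e:hj} with $H_U$ in place of $H$, see \cite{FS}. For $\e=0$ it is therefore $\phi^0$, and (A) holds.

For $\e>0$, call the value function $\phi^\e$. By Gronwall's lemma, $|\phi^\e-\phi^0|\le C\sqrt\e$. Moreover, $\phi^\e$ is semiconcave in $x$ uniformly in $\e$: apply Lemma \ref{l:exp} to the data translated by $w_t$. A supergradient $p$ of $\phi^\e(t,\cdot)$ then satisfies $-L_0|z|-C\sqrt\e\le p\cdot z+C|z|^2$ for all $z$, so $|p|\le L_0+C\e^{1/4}$. Hence $\phi^\e$ solves \eqref{e:hj} for small $\e$. Uniqueness among Lipschitz solutions follows from the comparison principle. Note that $\phi^0(0,\cdot)=\psi$ and $\phi^\e(0,\cdot)=\psi^\e$.

\medskip
{\em Proof of $(i)$.} Take an $\e$-optimal strategy for $\psi^\e(x)$. By Lemma \ref{l:gain}, it satisfies \eqref{e:good} and
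\begin{equation}\label{e:two}
-C\e\le\psi(x)-\psi^\e(x)\le\Gamma+C\e,\qquad\bar\ell\le\Gamma+C\e .
\end{equation}
Proposition \ref{p:key} gives $|\psi-\psi^\e|\le CD$, and we conclude by Lemma \ref{l:D}.

\medskip
{\em Proof of $(ii)$.} If $H=H(p)$, characteristics have constant velocity, and (S$_0$) is immediate.

Let $H$ be analytic. Two characteristics, together with time, form an integral curve of an analytic vector field $\mathcal X$ in the variables $(t,y^1,p^1,y^2,p^2)$. Along this curve, $\dot y^1-\dot y^2$ is the value of the analytic map
$$\mathcal O=\nabla_pH(t,y^2,p^2)-\nabla_pH(t,y^1,p^1).$$
Fix a point of the compact set $[0,T]\times(\T^d\times\{|p|\le L_0+1\})^2$. The ring of analytic germs at this point is Noetherian. Hence the ideals generated by the components of $\mathcal O,\mathcal X\mathcal O,\dots,\mathcal X^j\mathcal O$ stabilize. So, for some $j$ and on some neighborhood, $\mathcal X^{j+1}\mathcal O=\sum_{i\le j}\Xi_i\,\mathcal X^i\mathcal O$ with analytic matrices $\Xi_i$. Applying $\mathcal X$, we get such a relation for every larger $j$ on the same neighborhood. By compactness, there are $k$ and $C$ such that
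$$|\mathcal X^{k+1}\mathcal O|\le C\sum_{i\le k}|\mathcal X^i\mathcal O|$$
on the whole set. Lemma \ref{l:ode} with $\zeta=\eta=\dot y^1-\dot y^2$ gives (S$_k$).

\medskip
{\em Proof of $(iii)$.} For $\eta>0$, define the {\em branching modulus}
$$\fm(\eta)=\sup\sqrt t\,|P(x,a^1)-P(x,a^2)| .$$
The supremum is over all $x$, all $t\in[0,T]$ and all controls with $a^1=a^2$ on $[0,t]$ and $\ell(x,a^1)+\ell(x,a^2)\le\eta$. The function $\fm$ is bounded and nondecreasing. By $(ii)$ and Lemma \ref{l:pair}, applied at time $\min\{t,t_0\}$,
\begin{equation}\label{e:mk}
\fm(\eta)\le C\sup_{t>0}\sqrt t\,\min\{1,t^{-k-1/2}\sqrt\eta\}\le C\eta^{1/(4k+2)} .
\end{equation}

{\em Step 1: reduction to finitely many parameters.} Let $\cZ$ be the compact set of all $z=(x,t,\xi^1,\xi^2)\in Q_\pi\times[0,T]\times\R^{2d}$ such that the characteristics $(y^{i*},p^{i*})$ starting from $(x,\xi^i)$ are admissible. For $z\in\cZ$ and $i=1,2$, define the controls
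$$a^i_z(s)=\tfrac12(p^{1*}_s+p^{2*}_s)\ \text{ for }s\le t,\qquad a^i_z(s)=p^{i*}_s\ \text{ for }s>t .$$
Let $\fm_*(\eta)$ be the supremum defining $\fm(\eta)$, restricted to the quadruples $(x,t,a^1_z,a^2_z)$. We claim that
\begin{equation}\label{e:red}
\fm_*(\eta)\le\fm(\eta)\le\fm_*(C\eta)+C\sqrt\eta\qquad\text{for }\eta\le\ell_0 .
\end{equation}

The first inequality is clear. For the second one, take $(x,t,a^1,a^2)$ as in the definition of $\fm(\eta)$; by periodicity we may assume $x\in Q_\pi$. Let $(y^i,p^i)$ be the trajectories and costates. By Lemma \ref{l:char}$(b)$, the point $z=(x,t,p^1_0,p^2_0)$ belongs to $\cZ$, and $|p^i-p^{i*}|\le C\sqrt\eta$. For $s>t$, inequality \eqref{e:breg} gives $\cE(s,y^i,p^i,a^i_z)\le C\eta$.

For $s\le t$ we have $y^1_s=y^2_s$, and we omit the arguments $(s,y^i_s)$. Put $\bar p=\frac12(p^1+p^2)$. Since $h$ is affine in $p$, the quantity $\cE(p^1,u)+\cE(p^2,u)-2\cE(\bar p,u)$ does not depend on $u$. Compare its values at $u=a^1_z=a^2_z$ and at $u=a^1=a^2$. Using $\cE\geq0$ and \eqref{e:breg}, we find
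$$\sum_i\cE(p^i,a^i_z)\le\sum_i\cE(p^i,a^i)+2\cE(\bar p,a^1_z)\le\sum_i\cE(p^i,a^i)+C\eta .$$
By Lemma \ref{l:char}$(a)$, we deduce that $\int_0^T\cE(s,y^i,p^i,a^i_z)\de s\le C\eta$. Lemma \ref{l:char}$(c)$ then gives
$$\ell(x,a^i_z)\le C\eta,\qquad|P(x,a^i_z)-P(x,a^i)|\le C\sqrt\eta,$$
and \eqref{e:red} follows. Taking $a^1=a^2$ and $\eta\to0$, we also see that $\psi(x)$ is the infimum of $\Psi(x,a^1_z,0)$ over the points $z\in\cZ$ with first component $x$.

{\em Step 2: the exponent.} We use the following facts from \cite{vdD}. Globally subanalytic sets include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are stable under Boolean operations, products and projections. A positive globally subanalytic function on $(0,1)$ is asymptotic to $c\eta^\kappa$ as $\eta\to0$, for some $c>0$ and $\kappa\in\mathbb Q$.

The characteristics are analytic in time and in $z$ near $[0,T]\times\cZ$. The quantities $\Psi(x,a^i_z,0)$ and $P(x,a^i_z)$ are obtained by solving analytic differential equations on $[0,t]$ and $[t,T]$, so they extend analytically to a neighborhood of $\cZ$. Cover $\cZ$ by finitely many compact boxes inside this neighborhood. We see that $\cZ$ and these functions are globally subanalytic. The same then holds for $\psi$ on $Q_\pi$, by Step 1, and hence for $\fm_*$. Thus $\fm_*(\eta)+\sqrt\eta\sim c\eta^\kappa$ with $\kappa$ rational. By \eqref{e:red} and \eqref{e:mk}, for small $\eta$ we have
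\begin{equation}\label{e:kappa}
c\eta^\kappa\le\fm(\eta)+\sqrt\eta\le C\eta^\kappa,\qquad\frac1{4k+2}\le\kappa\le\frac12 .
\end{equation}
We set $\gamma=\dfrac1{2(1-\kappa)}$, a rational number in $(\frac12,1]$.

{\em Step 3: the lower bound.} There is nothing to prove if $\kappa=\frac12$. Otherwise, $\fm(\eta)\geq c\eta^\kappa$ for small $\eta$, and \eqref{e:wait} gives
$$\sup_x(\psi-\psi^\e)\geq c\sqrt\e\,\eta^\kappa-\eta-C\e .$$
Choose $\eta=\delta\e^\gamma$ with a small fixed $\delta$. The right-hand side is then at least $c\e^\gamma$ for small $\e$.

{\em Step 4: the upper bound.} Take the strategy of \eqref{e:two}. Since $\fm$ is bounded, $\fm(\eta)\le C\eta^\kappa$ holds for all $\eta>0$. By \eqref{e:copies} and Jensen's inequality, which applies because $2\kappa\le1$, we get $t_jv_j\le C\bar\ell^{\,2\kappa}$. Let $n=\lceil\log_2(1/\e)\rceil$, so that $\E|M_{t_n}|\le C\e$. Then
$$\Gamma\le C\e+\sum_{j=0}^n\big(v_j\,\E|M_{t_{j-1}}-M_{t_j}|^2\big)^{1/2}\le C\e+Cn\sqrt\e\,\bar\ell^{\,\kappa}\le\tfrac12\bar\ell+Cn^{2\gamma}\e^\gamma,$$
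by Young's inequality. Together with \eqref{e:two}, this gives $|\psi-\psi^\e|\le C\e^\gamma|\log\e|^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:mf}}
Set $\cK(x,y)=Ax+\bar Ay+BK(x,y)$. Given $X_0$ with law $\mu_0$, a random control $\alpha$ and a random path $w$, let $X$ solve
$$X_t=X_0+\int_0^t\Big(\int\cK(X_s,y)\de\mu_s(y)+B\alpha_s\Big)\de s+w_t,\qquad\mu_t=\mathrm{Law}(X_t).$$
We define
$$\cJ(\alpha,w)=\int_0^T\Big(\frac12\E|\alpha_t|^2+F(\mu_t)\Big)\de t+G(\mu_T).$$

For $\e\geq0$, the value $V_\e(\mu_0)$ is the infimum of $\cJ(\alpha,\sqrt{2\e}W)$ over strategies with square integrable controls in $\R^m$. Indeed, by the superposition principle \cite[Theorem 2.5]{Tr}, a narrowly continuous weak solution of \eqref{e:fp} with drift in $L^1(\mathrm d\mu_t\de t)$ is the flow of marginals of a weak solution of the corresponding stochastic equation. This gives a strategy $\alpha_t=u(t,X_t)$ with the same cost. Conversely, a strategy gives the feedback $u(t,x)=\E[\alpha_t\mid X_t=x]$, whose cost is not larger by Jensen's inequality.

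We may also restrict the controls to a large ball $U$ of radius $R_U$, independent of $\e$ and $\mu_0$. Let $\hat\alpha$ be the projection of $\alpha$ on $U$, and let $\delta=\E\int_0^T|\alpha-\hat\alpha|\de t$. Passing to $\hat\alpha$ lowers the control cost by at least $R_U\delta$. It raises the other costs by at most $C\delta$, since (M) implies that $F$ and $G$ are Lipschitz for $W_1$.

The next lemma replaces the population by a single agent.

\begin{lemma}\label{l:lin}
Fix $(X_0,\alpha,w)$, with state $X$ and laws $\mu_t$. There is a function $\Phi(t,x)$, which is $C$-regular in $x$, with the following property. Let $\Psi$ be the cost of Section \ref{s-det} for the drift $b(x,\mu_t,u)$, the running cost $\frac12|u|^2+\Phi(t,x)$ and the final cost $g=G_{\mu_T}$. For any other $(\tilde\alpha,\tilde w)$,
$$\big|\cJ(\tilde\alpha,\tilde w)-\cJ(\alpha,w)-\E[\Psi(X_0,\tilde\alpha,\tilde w)-\Psi(X_0,\alpha,w)]\big|\le C\delta^2,$$
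where $\delta=\E\big[\int_0^T|\tilde\alpha-\alpha|\de t+\|\tilde w-w\|_\infty\big]$. The constant $C$ depends only on $A,\bar A,B,L,T$.
\end{lemma}

\begin{proof}
Put $A_t=\int D_x\cK(X_t,y)\de\mu_t(y)$. Let the process $\lambda$, which need not be adapted, solve
$$-\dot\lambda_t=A_t'\lambda_t+\nabla\Phi(t,X_t),\qquad\lambda_T=\nabla g(X_T),$$
where
$$\Phi(t,y)=F_{\mu_t}(y)+\chi(t,y),\qquad\chi(t,y)=\E[\lambda_t\cdot\cK(X_t,y)].$$
This is a linear equation for $\lambda$ with bounded coefficients. Picard iteration gives a solution with $|\lambda|\le C$ almost surely, so $\Phi$ is $C$-regular.

Let $\tilde X$ and $\tilde\mu$ correspond to $(\tilde\alpha,\tilde w)$. Let $Y$ solve the equation of $\tilde X$ with $\mu$ in place of $\tilde\mu$, and set $\zeta=\tilde X-Y$. Gronwall's lemma gives $\E\|\tilde X-X\|_\infty+\E\|Y-X\|_\infty\le C\delta$. Hence $W_1(\tilde\mu_t,\mu_t)\le C\delta$, and then $\|\zeta\|_\infty\le C\delta$ almost surely. Since $\cK$ is regular,
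$$\dot\zeta_t=A_t\zeta_t+\int\cK(X_t,y)\de(\tilde\mu_t-\mu_t)(y)+O\big(\delta|\tilde X_t-X_t|+\delta|Y_t-X_t|\big).$$
Differentiating $\E[\lambda_t\cdot\zeta_t]$ and integrating in time, we get
$$\E\Big[\nabla g(X_T)\cdot\zeta_T+\int_0^T\nabla\Phi(t,X_t)\cdot\zeta_t\de t\Big]=\int_0^T\!\!\int\chi\de(\tilde\mu_t-\mu_t)\de t+O(\delta^2).$$
Write $\mathcal C(X)=\E[g(X_T)+\int_0^T\Phi(t,X_t)\de t]$. The left-hand side above equals $\mathcal C(\tilde X)-\mathcal C(Y)+O(\delta^2)$. By (M), the contribution of $F$ and $G$ to $\cJ(\tilde\alpha,\tilde w)-\cJ(\alpha,w)$ is therefore
$$\mathcal C(\tilde X)-\mathcal C(X)-\int_0^T\!\!\int\chi\de(\tilde\mu_t-\mu_t)\de t+O(\delta^2)=\mathcal C(Y)-\mathcal C(X)+O(\delta^2).$$
Adding the control costs proves the lemma.
\end{proof}

{\em Step 1: the single-agent problem satisfies {\rm(A)} and {\rm(S$_k$)} uniformly.} The value of the problem in Lemma \ref{l:lin} has a Lipschitz constant $L_0$ that does not depend on $U$, because the $x$-derivatives of its data do not involve $u$. Enlarge $U$ so that $R_U\geq|B|(L_0+2)$. For $|p|\le L_0+2$ we then have
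$$H(t,x,p)=\tfrac12|B'p|^2-p\cdot b(x,\mu_t,0)-\Phi(t,x),$$
and (A) holds.

Take two admissible characteristics with the same starting point. Let $(\hat y,\hat p)$ be their difference, and let $\zeta=\frac{\mathrm d}{\mathrm dt}\hat y$. From \eqref{def:b} and \eqref{e:char},
$$\zeta=-BB'\hat p+O(|\hat y|),\qquad\tfrac{\mathrm d}{\mathrm dt}\hat p=-A'\hat p+O(|B'\hat p|+|\hat y|).$$
We have $|\hat y_t|\le\int_0^t|\zeta|$. Since $B$ is injective on $\mathrm{Im}\,B'$, we also have $|B'\hat p|\le C|BB'\hat p|\le C(|\zeta|+|\hat y|)$. Duhamel's formula yields
$$|\zeta(t)-\eta(t)|\le C\int_0^t|\zeta|\de s,\qquad\text{where }\eta(t)=-BB'e^{-tA'}\hat p_0 .$$
By the definition of $k$ and the identity $\mathrm{Im}\,BB'=\mathrm{Im}\,B$, there are matrices $\Xi_j$ with $A^{k+1}BB'=\sum_{j\le k}A^jBB'\,\Xi_j$. Transposing, we get $|\eta^{(k+1)}|\le C\sum_{j\le k}|\eta^{(j)}|$. Lemma \ref{l:ode} now gives (S$_k$), with constants that do not depend on $(X_0,\alpha,w)$.

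\medskip
{\em Step 2: the left inequality.} Take an $\e$-optimal pair $(X_0,\alpha)$ for $\Pp$. Add an independent Brownian motion $W$, and regard $(X_0,\alpha)$ as $\F_0$-measurable. Apply Lemma \ref{l:lin} at $(X_0,\alpha,0)$, with $\tilde\alpha=\alpha$ and $\tilde w=\sqrt{2\e}W$. Since $\delta\le C\sqrt\e$ and $\Gamma=0$, Lemma \ref{l:gain} gives $V_\e\le V_0+C\e$.

\medskip
{\em Step 3: the right inequality.} Take an $\e^2$-optimal strategy for $\ppe$, and let $\Psi$ be given by Lemma \ref{l:lin} at $(X_0,\alpha,w)$, with $w=\sqrt{2\e}W$. Since $\ell(\cdot,a)$ is Lipschitz uniformly in $a$, there is a piecewise constant map $x\mapsto a^x$ with $\ell(x,a^x)\le\e$. Toss an independent coin at time $0$. Let $\tilde\alpha=a^{X_0}$ with probability $\e$, and $\tilde\alpha=\alpha$ otherwise. With $\tilde w=w$ we have $\delta\le C\e$, so
$$-\e^2\le\cJ(\tilde\alpha,w)-\cJ(\alpha,w)\le\e\,\E[\Psi(X_0,a^{X_0},w)-\Psi(X_0,\alpha,w)]+C\e^2 .$$
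By Lemma \ref{l:gain}, $\E\Psi(X_0,a^{X_0},w)\le\E\psi(X_0)+C\e$. Hence $\alpha$ satisfies \eqref{e:good}.

Finally, use the same process $\alpha$ without noise as a competitor for $\Pp$. By Lemma \ref{l:lin}, formula \eqref{e:gain} and Proposition \ref{p:key},
$$V_0\le\cJ(\alpha,0)\le\cJ(\alpha,w)+\Gamma+C\e\le V_\e+C\int D\de\mu_0 .$$
H\"older's inequality and Lemma \ref{l:D} complete the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:sharp}}
There is no interaction, so $V_0-V_\e=\int(\psi-\psi^\e)\de\mu_0$. Here $\psi$ and $\psi^\e$ are the values for the drift $Ax+Bu$ and the costs $\frac12|u|^2$ and $g$. As before, they do not change if controls are restricted to a large ball. We distinguish three cases.

\medskip
{\em Case $q>2k+1$.} Take $g(x)=-\sqrt{1+|x|^2}$. For $x\in Q_1$, use a deterministic optimal control in the viscous problem. The deterministic endpoint lies in a bounded set, and the noise adds to it a centered Gaussian vector with covariance comparable to $\e I$. Since $g$ is concave, and uniformly so on bounded sets, $\psi-\psi^\e\geq c\e$ on $Q_1$. It suffices to take $\mu_0$ uniform on $Q_1$.

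\medskip
In the other two cases, choose a unit vector $\xi\in\mathrm{Im}\,[B,\dots,A^kB]$ that is orthogonal to $\mathrm{Im}\,A^jB$ for all $j<k$. It exists by the definition of $k$, and $(A^kB)'\xi\neq0$. Set
$$\beta(t)=B'e^{-tA'}\xi,\qquad\varsigma(t)=\int_0^t|\beta|^2\de s,\qquad g(x)=\lambda\cos(\xi\cdot e^{-TA}x),$$
with $\lambda>0$ to be chosen. Then $ct^{2k+1}\le\varsigma(t)\le Ct^{2k+1}$ on $[0,T]$. The process $Z_t=\xi\cdot e^{-tA}X_t$ satisfies
$$\mathrm dZ_t=\beta(t)\cdot\alpha_t\de t+\sqrt{2\e}\,e^{-tA'}\xi\cdot\mathrm dW_t,\qquad g(X_T)=\lambda\cos Z_T .$$
Thus $\psi$ and $\psi^\e$ are $\lambda$-Lipschitz functions of $\xi\cdot x$, and
\begin{equation}\label{e:psi0}
\psi(0)=\min_{z\in\R}\Big\{\frac{z^2}{2\varsigma(T)}+\lambda\cos z\Big\}.
\end{equation}

{\em Case $k\geq1$, $q\le2k+1$.} Take $\lambda=\pi/(2\varsigma(T))$. The minimum in \eqref{e:psi0} is attained at $z=\pm\pi/2$, and equals $\lambda^2\varsigma(T)/2$. The controls $a^\pm=\pm\lambda\beta\,\mathbf 1_{(t,T]}$ coincide on $[0,t]$, and a direct computation gives
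$$\ell(0,a^\pm)\le\lambda^2\varsigma(t),\qquad P(0,a^\pm)=\mp\lambda\cos(\lambda\varsigma(t))\,\xi .$$
If $\varsigma(t)\le\varsigma(T)/2$, inequality \eqref{e:wait} becomes
\begin{equation}\label{e:low}
\psi(0)-\psi^\e(0)\geq c\sqrt{\e t}-C\varsigma(t)-C\e .
\end{equation}
Choose $t=\delta\e^{1/(4k+1)}$ with a small fixed $\delta$. The right-hand side is then at least $c\e^{\theta_k}$. By Lipschitz continuity, $\psi-\psi^\e\geq c\e^{\theta_k}$ on a slab
$$\Sigma_\e=\{|x|\le\tfrac12,\ |\xi\cdot x|\le c\e^{\theta_k}\}.$$
The uniform probability measure on $\Sigma_\e$ has $\|\mu_0\|_q\le C\e^{-\theta_k(1-1/q)}$, which proves the first claim.

For the second claim, take the density proportional to $|\xi\cdot x|^{-1/q}\,|\log|\xi\cdot x||^{-2}$ on $\{|x|\le\frac12\}$. It belongs to $L^q$, and $\mu_0(\Sigma_\e)\geq c\,\e^{\theta_k(1-1/q)}|\log\e|^{-2}$. Outside $\Sigma_\e$ we have $\psi-\psi^\e\geq-C\e$, which is negligible when $q<2k+1$.

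\medskip
{\em Case $k=0$, $q=1$.} We use a degenerate minimum, in the spirit of the logarithmic examples in \cite{Fl,CD}. Take $\lambda=1/\varsigma(T)$, so that $\psi(0)=\lambda$. Set $s_t=\varsigma(t)+\sqrt\e$, start from $0$, and use the feedback $\alpha_t=\beta(t)Z_t/s_t$. Then $Z_t/s_t$ is a centered Gaussian martingale, and
$$\E Z_T^2\le C\e\int_0^Ts_t^{-2}\de t\le C\sqrt\e,\qquad\E Z_T^4\le C\e .$$
It\^o's formula for $Z_t^2/(2s_t)$ gives
$$\frac12\,\E\int_0^T|\alpha_t|^2\de t=\frac{\E Z_T^2}{2s_T}-\e\int_0^T\frac{|e^{-tA'}\xi|^2}{s_t}\de t\le\frac\lambda2\,\E Z_T^2-c\,\e|\log\e| .$$
Since $\cos z\le1-z^2/2+z^4/24$, we obtain $\psi^\e(0)\le\lambda-c\e|\log\e|+C\e$. It suffices to take $\mu_0=\delta_0$. \hfill$\blacksquare$

\begin{remark}\label{r:examples}
The proof of \eqref{e:low} applies unchanged to the scalar system $\dot x=\beta(t)u$. This corresponds to \eqref{e:hj} on $\T^1$ with $H=\frac12\beta(t)^2p^2$ and $g=\lambda\cos x$. For $\beta(t)=t^k$ with $k\geq1$, the data are analytic and $\gamma\le\theta_k$, which tends to $1/2$ as $k\to\infty$. If $\beta$ is smooth, not identically zero, and vanishes on $[0,T/2]$, then \eqref{e:low} with $t=T/2$ gives an error of at least $c\sqrt\e$.
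\end{remark}

\section{Conclusions and future perspectives}\label{s-conc}

We have related the vanishing viscosity error to the branching of almost optimal trajectories. For analytic periodic data with a convex Hamiltonian and a Lipschitz solution, branching obeys a power law, and this produces a rational exponent above $1/2$. For the mean-field problem \eqref{def:b}--\eqref{def:J}, the worst-case rate is determined by the Kalman index and by the integrability of the initial density.

Some questions remain open. We do not determine the power of the logarithm in Theorem \ref{t:hj}$(iii)$, nor which rational numbers occur as $\gamma$. For mean-field problems with general nonlinear analytic dynamics, the single-agent problems of Lemma \ref{l:lin} form an infinite-dimensional family, to which our Noetherian argument does not apply. Finally, our rates concern the costs. Rates for optimal controls and trajectories would require a stability property of the deterministic minimizers.

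\end{document}
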